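# Reconstruction on general trees: How far the second eigenvalue can be beaten

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symbol is broadcast from the root of an infinite, locally finite tree $T$ through independent copies of a channel, and one tries to recover it from a distant level. Mossel studied the Potts channel and the asymmetric binary channel with second eigenvalue $0<\lambda<1$ on the $d$-ary tree. He proved that reconstruction is possible when $d\lambda>1$, provided that the alphabet or the asymmetry is large enough. He did not expect this to hold on general trees with the branching number $\mathrm{br}(T)$ in place of $d$.

We extend both results to all such trees by finding the correct replacement for $d$, a geometric parameter $\mathrm{rel}(T)$. If $\lambda\,\mathrm{rel}(T)>1$, reconstruction is possible once the alphabet or the asymmetry is large enough. If $\lambda\,\mathrm{rel}(T)<1$, it is never possible. The parameter can take any value between $\sqrt{\mathrm{br}(T)}$ and $\mathrm{br}(T)$. More generally, consider all channels that forget their input with probability $1-\mu>0$ and have $|\lambda_2|\le\lambda$. Apart from boundary cases, we determine for each tree the pairs $(\mu,\lambda)$ for which one of them allows reconstruction. In particular, for every $d\ge2$ and $1/d<\mu<1$, some such channel with $\lambda_2=0$ allows reconstruction on the $d$-ary tree.

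Keywords: Broadcasting on trees, Kesten–Stigum bound, Branching number, Potts model, Percolation.

## 1 Introduction

### 1.1 Definitions

Let $T$ be an infinite, locally finite tree with vertex set $V$ and root $\rho$. Leaves and unbounded degrees are allowed. We write $|v|$ for the depth of $v$, $\mathrm{ch}(v)$ for its set of children, $T_v$ for the subtree rooted at $v$, and $L_n=\{v:|v|=n\}$. The branching number $\mathrm{br}(T)$ of Lyons [7] is the supremum of those $b$ for which some nonzero flow $\theta$ from $\rho$ to infinity satisfies $\theta(v)\le b^{-|v|}$ for all $v$.

A channel is an irreducible aperiodic stochastic matrix $\mathbf M$ on a finite alphabet $\mathcal A$. Its stationary distribution is $\pi$, and $\lambda_2(\mathbf M)$ is an eigenvalue of second largest modulus. The root carries a symbol $\sigma_\rho$ of law $\pi$. The children of a vertex with symbol $i$ draw their symbols independently from row $i$ of $\mathbf M$. Let $\mathbf P_n^i$ be the law of $(\sigma_v)_{v\in L_n}$ given $\sigma_\rho=i$.

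**Definition 1** *The channel is **solvable** on $T$ if, for some $i,j\in\mathcal A$, the total variation distance between $\mathbf P_n^i$ and $\mathbf P_n^j$ does not tend to $0$.*

This distance is nonincreasing in $n$. Our main examples are the channels

$$\mathbf M_{i,j}=\lambda\mathbf 1_{\{i=j\}}+(1-\lambda)\pi_j,\qquad 0<\lambda<1, \tag{1}$$

for which $\lambda_2=\lambda$. Taking $\mathcal A=\{0,1\}$ and $\pi=(1-p,p)$ gives the *asymmetric binary channel*. Taking $\pi$ uniform on $q$ symbols gives the *Potts channel*.

For $0\le\lambda\le\mu<1$, let $\mathcal M(\mu,\lambda)$ be the class of channels, on any finite alphabet, that satisfy $|\lambda_2(\mathbf M)|\le\lambda$ and

$$\mathbf M_{i,j}=\mu\mathbf N_{i,j}+(1-\mu)\nu_j \tag{2}$$

for some stochastic matrix $\mathbf N$ and distribution $\nu$. The channels (1) lie in $\mathcal M(\lambda,\lambda)$.

### 1.2 Earlier results

The basic sufficient condition goes back to Kesten and Stigum [4] for regular trees.

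**Theorem A (Mossel and Peres [9])** *If $\mathrm{br}(T)|\lambda_2(\mathbf M)|^2>1$, then $\mathbf M$ is solvable on $T$.*

This threshold is exact for the binary symmetric channel on every tree [2]. On regular trees it is also exact for nearly symmetric binary channels [1]. The same is true of three and four Potts symbols at large degree [12, 10] and, by recent preprints, at all degrees [11]. In general, however, it can be beaten.

**Theorem B (Mossel [8])** *Let $T$ be the $d$-ary tree and $0<\lambda<1$. If $d\lambda>1$, the asymmetric binary channel is solvable for all small $p$, and the Potts channel is solvable for all large $q$. If $d\mu\le1$, no channel of the form (2) is solvable.*

Sly [12] showed that five Potts symbols already beat the Kesten–Stigum bound on regular trees, and Liu and Ning [6] studied how much asymmetry is needed. There are versions for Galton–Watson trees by Mossel, Sly and Sohn [10] and, as $q\to\infty$, by Lee [5].

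On general trees, the non-reconstruction bounds of [9] for the channels (1) reduce to $\lambda\,\mathrm{br}(T)<1$ as $p\to0$ or $q\to\infty$. This leaves undecided the whole range between $1/\mathrm{br}(T)$ and $1/\sqrt{\mathrm{br}(T)}$. In [8, Remark 13], Mossel doubted that the positive half of Theorem B holds with $\mathrm{br}(T)$ in place of $d$.

### 1.3 Reconstruction on general trees

Given $0\le\lambda\le\mu\le1$ with $\mu>0$, and a cutoff $0<\eta\le1$, put

$$f(t)=\begin{cases}\mu t,& t\ge\eta,\\ \lambda^2t,& t<\eta.\end{cases}$$

**Definition 2** *A **$(\mu,\lambda)$-profile** is a function $y:V\to[0,1]$, not identically zero, such that for some cutoff $\eta$*

$$y_v\le\sum_{w\in \mathrm{ch}(v)}f(y_w)\qquad\text{for all }v\in V. \tag{3}$$

*If one exists, the pair $(\mu,\lambda)$ is **admissible**. The **relay number** of $T$ is*

$$\mathrm{rel}(T)=\sup\{1/\lambda:\ 0<\lambda\le1,\ (\lambda,\lambda)\text{ is admissible}\}.$$

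We call $v$ *big* if $y_v\ge\eta$ and *small* otherwise. A profile remains a profile if we increase $\mu$ or $\lambda$, or decrease $\eta$. The definition describes information that decays at the percolation rate while it is substantial, and at the Kesten–Stigum rate once it is faint. Section 4 gives an equivalent description by flows, which explains the name.

Our first two results extend Theorem B to every tree.

**Theorem 1** *Let $0<\lambda<1$. If $\lambda\,\mathrm{rel}(T)>1$, there is $p_0>0$ such that the asymmetric binary channel (1) is solvable on $T$ for all $0<p<p_0$. If $\lambda\,\mathrm{rel}(T)<1$, it is unsolvable for all $p$.*

**Theorem 2** *Let $0<\lambda<1$. If $\lambda\,\mathrm{rel}(T)>1$, there is $q_0$ such that the Potts channel (1) is solvable on $T$ for all $q>q_0$. If $\lambda\,\mathrm{rel}(T)<1$, it is unsolvable for all $q$.*

The negative halves follow from a necessary condition valid for all channels of the form (2).

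**Theorem 3** *Let $0\le\lambda\le\mu<1$, and suppose that some channel in $\mathcal M(\mu,\lambda)$ is solvable on $T$. Then $(\mu',\lambda')$ is admissible whenever $\mu<\mu'\le1$ and $\lambda<\lambda'\le\mu'$.*

Apart from boundary cases, this condition is the best possible on every tree.

**Theorem 4** *Suppose that $(\mu_0,\lambda_0)$ is admissible for $T$ and $\mu_0<\mu<1$.*

*(a) If $\lambda_0<\lambda\le\mu$, then $\mathcal M(\mu,\lambda)$ contains a symmetric matrix that is solvable on $T$.*

*(b) If $\lambda_0=0$, then $\mathcal M(\mu,0)$ contains a channel that is solvable on $T$.*

Solvable channels with $\lambda_2=0$ were constructed for $d\ge1000$ in [8, Proposition 5], and for sufficiently large $d$ in [9]. Since $y\equiv1$ is a $(1/d,0)$-profile on the $d$-ary tree, Theorems 4 and B give the exact range.

**Corollary 5** *Let $d\ge2$ and $0\le\mu<1$. Some channel of the form (2) with $\lambda_2=0$ is solvable on the $d$-ary tree if and only if $d\mu>1$.*

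The relay number can often be computed.

**Proposition 6**

*(a) Every tree satisfies $\sqrt{\mathrm{br}(T)}\le\mathrm{rel}(T)\le\mathrm{br}(T)$.*

*(b) The $d$-ary tree has $\mathrm{rel}(T)=d$. A Galton–Watson tree of mean $\bar d\in(1,\infty)$ has $\mathrm{rel}(T)=\bar d$ almost surely on survival.*

*(c) Give each vertex of $L_n$ exactly $d_n$ children, where the $d_n\ge1$ are i.i.d. with smallest possible value $d_*$ and $g=\exp\mathbf E\log d_0<\infty$. Almost surely, $\mathrm{br}(T)=g$ and $\mathrm{rel}(T)=\max(d_*,\sqrt g)$.*

*(d) For all $1<b<\infty$ and $r\in[\sqrt b,b]$, some tree of bounded degree has $\mathrm{br}(T)=b$ and $\mathrm{rel}(T)=r$.*

Thus Mossel's doubt was justified. For example, let $d_n$ be $2$ or $8$ with equal probability. Then $\mathrm{br}(T)=4$ and $\mathrm{rel}(T)=2$. By Theorems A and 2, the Potts threshold on this tree is exactly $\lambda=1/2$ for *every* $q\ge2$. On the $4$-ary tree it tends to $1/4$ as $q\to\infty$. We make no claim about the critical case $\lambda\,\mathrm{rel}(T)=1$.

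Section 2 proves the positive results and Section 3 proves Theorem 3. Proposition 6 is proved in Section 5.

## 2 Reconstruction from a profile

We combine two known ideas. Faint information is carried by linear estimators, as in [2, 9]. Substantial information is renewed by finding the same symbol in disjoint branches, as with the diluted trees of [8]; see also the witnesses of [5]. Our task is to pass between these mechanisms arbitrarily often without accumulating losses. Channels based on polynomial interpolation appear in [9], although the one below is different.

We treat two processes together. Fix $0\le\alpha\le\mu<1$. Independently, each edge is *held* with probability $\alpha$, *perturbed* with probability $\mu-\alpha$, and *closed* with probability $1-\mu$. Edges that are not closed are *open*.

**The binary process.** Here $\alpha=\mu$. A held edge copies the parent's symbol, and a closed edge draws a fresh symbol from $(1-p,p)$. This is the binary channel (1) with $\lambda=\mu$. We put $o=1$ and declare the symbols $0$ and $1$ to be at infinite distance.

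**The vector process.** Let $F$ be a prime field with $|F|\equiv1\pmod m$, and let $\Gamma$ be the subgroup of index $m$ in $F^\times$. Assign to each edge $e$ a coset $\Gamma_e$ of $\Gamma$. For $z\in F^\times$ put
$$\mathbf b(z)=(1,z,\dots,z^{m-1}).$$
Any $m$ distinct such vectors are linearly independent.

The alphabet is $F^m$ and the root symbol is uniform. Along $e=(v,w)$ we set $\sigma_w=\sigma_v+\Delta_e$, with independent increments:

- If $e$ is held, $\Delta_e=0$.
- If $e$ is perturbed, $\Delta_e=\xi\,\mathbf b(z)$, with $\xi\in F$ and $z\in\Gamma_e$ independent and uniform.
- If $e$ is closed, $\Delta_e$ is uniform on $F^m$.

Let $\|X\|$ be the least number of vectors $\mathbf b(z)$ whose span contains $X$. We use the distance $\|X-Y\|$ and put $o=0$.

The matrix $\Theta_s=\mathrm{diag}(1,s,\dots,s^{m-1})$ sends $\mathbf b(z)$ to $\mathbf b(sz)$. Hence the group $H=\{t\Theta_s:t\in F^\times,s\in\Gamma\}$ preserves distances and the law of each $\Delta_e$. The group $G$ generated by $H$ and the translations, acting at all vertices at once, preserves the law of the process.

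**Proposition 7** *Let $(\mu_0,\lambda_0)$ be admissible and $\mu_0<\mu<1$. Assume that $\alpha>\lambda_0$ or $\lambda_0=0$. Then the binary process (where $\alpha=\mu$) is solvable for all small $p$. There is also an $m$ such that the vector process is solvable for all large $|F|$ and every choice of cosets.*

Fix $n$. The *data* of a vertex $v$ with $|v|\le n$ is $D_v=(\sigma_u)_{u\in L_n\cap T_v}$. A *bundle* $\beta$ is a set of children of a single vertex $v$ with $|v|<n$, called its parent. Its data is $D_\beta=(D_w)_{w\in\beta}$. In both cases we want to estimate $\sigma_v$.

A *guess* is a random symbol generated from the data and fresh randomness, subject to the following requirement.

- In the binary process, it equals $1$ with unconditional probability at most $4p$.
- In the vector process, the rule generating it is $G$-equivariant.

In the vector process, the error of a guess therefore has an $H$-invariant law. It is independent of $\sigma_v$ and of all increments outside the branches from $v$ that supply the data.

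A *list* is a finite sequence of guesses. Its *$r$-power* is the probability, given $\sigma_v=o$, that one of its guesses is within distance $r$ of $o$.

Let $\Psi$ consist of the function $(\sigma-p)/\sqrt{p(1-p)}$ in the binary process, and of all nontrivial characters of $F^m$ in the vector process. Define

$$x_v=\min_{\psi\in\Psi}\mathbf E\big|\mathbf E[\psi(\sigma_v)\mid D_v]\big|^2,$$

and define $x_\beta$ in the same way using $D_\beta$.

**Lemma 8** *(a) We have $x_\beta\ge S/(1+S)$, where $S=\alpha^2\sum_{w\in\beta}x_w$.*

*(b) Every vertex or bundle has a guess whose $0$-power is at least its value of $x$.*

*(c) Suppose that $v$ has a guess of $0$-power at least $b>0$. If $p\le b/8$, respectively $1/(|F|-1)\le b/2$, then $x_v\ge b^2/16$.*

**Proof:** (a) Let $v$ be the parent of $\beta$ and fix $\psi\in\Psi$. For $w\in\beta$ we have $\mathbf E[\psi(\sigma_v)\mid\sigma_w]=a_w\psi(\sigma_w)$ with $a_w\ge\alpha$. In the vector process this is because the average of a character over a subspace is $0$ or $1$. So $Y_w=\mathbf E[\psi(\sigma_v)\mid D_w]$ satisfies $s_w:=\mathbf E|Y_w|^2\ge\alpha^2x_w$.

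The function $\mathbf E[Y_w\mid\sigma_v]$ is a multiple of $\psi(\sigma_v)$. In the binary process this holds for every function of mean zero. In the vector process it holds because translating the data by $X$ multiplies $Y_w$ by $\psi(X)$. The multiple is $\mathbf E[Y_w\overline{\psi(\sigma_v)}]=s_w$.

Put $W=\sum_wY_w$ and $s=\sum_ws_w\ge S$. Then $\mathbf E[W\overline{\psi(\sigma_v)}]=s$, and conditional independence gives $\mathbf E|W|^2\le s+s^2$. The claim follows from the Cauchy–Schwarz inequality.

(b) Sample from the posterior distribution. In the binary process the sample equals $1$ with probability $p$, and its $0$-power is $p+(1-p)x$. In the vector process the sample is equivariant. By Parseval's identity, its $0$-power is the average over all characters of the second moments in the definition of $x$.

(c) Call the guess $g$. In the binary process $\mathrm{Cov}(g,\sigma_v)\ge bp-4p^2\ge bp/2$, while $\mathrm{Var}\,g\le4p$ and $\mathrm{Var}\,\sigma_v\le p$. In the vector process the law of $g-\sigma_v$ is invariant under nonzero scalars, so
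$$\mathbf E\,\psi(g-\sigma_v)\ge b-\frac1{|F|-1}\ge \frac b2\qquad(\psi\in\Psi).$$
In both cases Cauchy–Schwarz gives the claim. □

Now fix a $(\mu_0,\lambda_0)$-profile $y$, with its cutoff $\eta$ and function $f$. We may assume that the root is big. Indeed, pick $v$ with $y_v>0$, raise $y_u$ to at least $\mu_0^{|v|-|u|}y_v$ at each ancestor $u$, and lower $\eta$ to at most $\mu_0^{|v|}y_v$. If $\lambda_0=0$, we then set $y=0$ at all small vertices. These changes preserve (3).

Choose $0<\epsilon\le1/2$, $0<\gamma<1$ and an integer $l\ge1$ with

$$(1+\epsilon)^2\mu_0\le\mu,\qquad(1+\epsilon)\lambda_0^{2-2\gamma}\le\alpha^2,\qquad\mu_0^l<\eta/8. \tag{4}$$

Put
$$\kappa=\frac{\epsilon\eta}{32\,l},\qquad c=\frac{\mu^{3l}\kappa^3}2,\qquad c'=\frac{\alpha^{3l}\kappa^3}2,\qquad \tau=\begin{cases}(\alpha c')^2/32,&\lambda_0>0,\\ c,&\lambda_0=0.\end{cases}$$
Then $0<\tau\le c<\min(\epsilon/2,\eta)$.

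The function $\varphi(t)=\min(t,\tau t^{1-\gamma})$ on $[0,\infty)$ is increasing, concave and subadditive. It equals $t$ for $t\le\zeta:=\tau^{1/\gamma}$ and is at least $\tau t$ for $t\le1$. It also satisfies $\varphi(at)\le a^{1-\gamma}\varphi(t)$ for $0\le a\le1$.

The values $f(y_w)$ with $y_w\ge\zeta$ are bounded away from zero. Fix an integer $N$ such that $(N-1)f(y_w)\ge1$ for all of them. Let $t_j=\min(\epsilon/2,(1+\epsilon)^j\tau)$, choose $J\ge1$ with $t_J=\epsilon/2$, and put
$$R=2l+J,\qquad m=16R.$$
None of these constants depends on $n$, $p$ or $F$. We will use the elementary implication

$$0\le s\le\epsilon/2,\quad S\ge(1+\epsilon)s\quad\Longrightarrow\quad1-e^{-S}\ge\frac S{1+S}\ge s. \tag{5}$$

Call a vertex $v$ with $|v|\le n$ **good** if one of the following holds:

- $v$ is small and $x_v\ge\varphi(y_v)$;
- $v$ is big and has a guess with $l$-power at least $c$ and $0$-power at least $c'$.

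A subtree is good if all its vertices of depth at most $n$ are good. For a bundle, put $h(\beta)=\sum_{w\in\beta}f(y_w)$. The point of the next lemma is that its lower bound does not involve $\tau$.

**Lemma 9** *If $T_w$ is good for every $w\in\beta$, then $\beta$ has a list of at most $N^J$ guesses with $(l+J)$-power at least $\frac\epsilon2\min(1,h(\beta))$.*

**Proof:** Consider the following statements.

$(A_j)$ If $T_w$ is good, then $w$ has a list of at most $N^j$ guesses with $(l+j)$-power at least $t_jy_w$.

$(B_j)$ If $T_w$ is good for all $w\in\beta$, then $\beta$ has a list of at most $N^j$ guesses with $(l+j)$-power at least $t_j\min(1,h(\beta))$.

Statement $(A_0)$ holds for big vertices because $c\ge\tau$, and for small vertices by Lemma 8(b). Also $(B_j)$ implies $(A_j)$: use $\beta=\mathrm{ch}(w)$ and (3) if $|w|<n$, and the guess $\sigma_w$ if $|w|=n$. It remains to deduce $(B_{j+1})$ from $(A_j)$.

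Let $\beta_0=\{w\in\beta:y_w<\zeta\}$. Let $\beta_1$ consist of the other members of $\beta$, or of $N-1$ of them if there are more. By the choice of $N$,
$$\min(1,h(\beta_0))+h(\beta_1)\ge\min(1,h(\beta)).$$
Our list consists of the guess of Lemma 8(b) for $\beta_0$ and the lists given by $(A_j)$ for the members of $\beta_1$. Its length is at most $1+(N-1)N^j\le N^{j+1}$. Given that the parent has symbol $o$, these parts succeed independently.

The members of $\beta_0$ are small and good, so they satisfy $x_w\ge y_w$. By Lemma 8(a) and $\alpha\ge\lambda_0$, the first part succeeds with probability at least
$$\frac{h(\beta_0)}{1+h(\beta_0)}\ge\tfrac12\min(1,h(\beta_0))\ge(1+\epsilon)t_{j+1}\min(1,h(\beta_0)).$$
An open edge moves the symbol by distance at most $1$. So, by (4), the list of $w\in\beta_1$ succeeds at radius $l+j+1$ with probability at least
$$\mu t_jy_w\ge(1+\epsilon)^2t_jf(y_w)\ge(1+\epsilon)t_{j+1}f(y_w).$$
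Among independent events whose probabilities sum to $S$, at least one occurs with probability at least $1-e^{-S}$. Now apply (5). □

For the vector process we need a way to decode three nearby guesses. Since $m=16R$, a vector with $\|X\|\le8R$ has a unique expansion in at most $8R$ of the $\mathbf b(z)$ with nonzero coefficients. The set of these $z$ is its *support*.

A triple $(X_1,X_2,X_3)$ is *close* if its pairwise distances are at most $2R$. Its *centre* is obtained by subtracting from $X_1$ those terms of $X_1-X_2$ whose index $z$ also lies in the support of $X_1-X_3$. This construction commutes with $G$.

**Lemma 10** *If $X_1,X_2,X_3$ are independent and have $H$-invariant laws, then*
$$\mathbf P[\text{the triple is close and its centre is not }0]\le\frac3{|F|-1}+\frac{48R^2}{|\Gamma|}.$$

**Proof:** Fix vectors $X,Y$. If $\|X-tY\|\le2R$ for two different scalars $t$, then solving for $X$ and $Y$ gives $\|X\|,\|Y\|\le4R$. We may multiply $X_j$ by an independent uniform nonzero scalar without changing the joint law. Hence, for $i\ne j$,
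$$\mathbf P\big[\|X_i-X_j\|\le2R,\ \max(\|X_i\|,\|X_j\|)>4R\big]\le\frac1{|F|-1}.$$
We may likewise apply $\Theta_s$ to $X_j$, with $s$ uniform in $\Gamma$. This multiplies its support by $s$. So the probability that $\|X_i\|,\|X_j\|\le4R$ and the two supports meet is at most $16R^2/|\Gamma|$.

Outside these events for the three pairs, the members of a close triple have disjoint supports $S_1,S_2,S_3$ of size at most $4R$. The supports of $X_1-X_2$ and $X_1-X_3$ are then $S_1\cup S_2$ and $S_1\cup S_3$. The terms subtracted from $X_1$ are those indexed by $S_1$, and their sum is $X_1$. □

**Lemma 11** *The following holds for all small $p$, respectively all large $|F|$, uniformly in $n$. If $v$ is big, $|v|\le n$, and $T_w$ is good for every child $w$ of $v$, then $v$ is good.*

**Proof:** By (3), a vertex with positive $y$ has a child with positive $y$. So $v$ has a descendant $u\in L_n$. If $n-|v|\le l$, the guess $\sigma_u$ has $l$-power at least $\mu^l\ge c$ and $0$-power at least $\alpha^l\ge c'$. Assume from now on that $n-|v|>l$.

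*Three bundles.* Run a random ray from $v$, choosing each next vertex $w$ with probability proportional to $f(y_w)$. Let $\theta(u)$ be the probability that it visits $u$. By (3), a step from $u$ to $w$ has probability at most $f(y_w)/y_u$. Multiplying along the path and using $y_v\ge\eta$ gives, for $u\ne v$,

$$\theta(u)\le\mu_0^{|u|-|v|}/\eta,\qquad\theta(u)\le f(y_u)/\eta. \tag{6}$$

The set $U=\{u:\theta(u)\ge1/8\}$ is a subtree containing $v$. It has at most $8$ vertices per level and, by (4) and (6), at most $l$ levels. Call a vertex an *exit* if it is outside $U$ and its parent is in $U$. The exits have total $\theta$-mass $1$, and each has mass less than $1/8$.

As long as the unused exits have mass at least $1/2$, some vertex of $U$ is the parent of unused exits of total mass at least $1/(16l)$. A minimal such set of siblings has mass less than $1/4$. We can therefore select three disjoint bundles of exits $\beta_1,\beta_2,\beta_3$, with parents $a_1,a_2,a_3\in U$, each of mass at least $1/(16l)$.

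By (6), $h(\beta_i)\ge\eta/(16l)$. Lemma 9 gives each $\beta_i$ a list of at most $N^J$ guesses with $(l+J)$-power at least $\kappa$. The three bundles use disjoint sets of edges, none of which lies in $U$.

Let $E$ be the event that all edges on the paths from $v$ to $a_1,a_2,a_3$ are open, and $E'$ the event that they are all held. Then $\mathbf P[E]\ge\mu^{3l}$ and $\mathbf P[E']\ge\alpha^{3l}$.

*The binary process.* Let $g=1$ if all three lists contain a $1$, and $g=0$ otherwise. Then $\mathbf P[g=1\mid\sigma_v=1]\ge\mu^{3l}\kappa^3\ge c=c'$. The lists are independent given the symbols at $a_1,a_2,a_3$. Separating the case in which one of these symbols is $1$ gives
$$\mathbf P[g=1]\le3p+\Big(\frac{4N^Jp}{1-p}\Big)^3\le4p$$
for small $p$. Thus $g$ is a guess, and $v$ is good.

*The vector process.* Go through the triples with one guess from each list, in a fixed order of their positions. Let $g$ be the centre of the first close triple, or a uniform symbol if there is none. This rule is equivariant.

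Let $a\in U$ be the median of $a_1,a_2,a_3$. The paths from $a$ to the $a_i$ are edge-disjoint. Hence, for any fixed triple of guesses $X_1,X_2,X_3$, the vectors
$$X_i-\sigma_a=(X_i-\sigma_{a_i})+(\sigma_{a_i}-\sigma_a)$$
are independent and have $H$-invariant laws. By Lemma 10, every close triple has centre $\sigma_a$, except with probability at most
$$\delta_F=N^{3J}\Big(\frac3{|F|-1}+\frac{48R^2m}{|F|-1}\Big).$$

Independently of the edges in $U$, with probability at least $\kappa^3$ each list has a guess within distance $l+J$ of its $\sigma_{a_i}$. On $E$ these three guesses are within distance $R$ of $\sigma_v$, so a close triple exists. Moreover $\|\sigma_a-\sigma_v\|\le l$ on $E$, and $\sigma_a=\sigma_v$ on $E'$.

Thus $g$ has $l$-power at least $2c-\delta_F$ and $0$-power at least $2c'-\delta_F$. Take $|F|$ so large that $\delta_F\le c$, and also $\delta_F\le c'$ if $c'>0$. □

**Proof of Proposition 7:** We show by induction from level $n$ towards the root that all vertices are good. The vertices of $L_n$ are good, and Lemma 11 handles big vertices. Let $v$ be small with $|v|<n$. We may assume $y_v>0$, which forces $\lambda_0>0$.

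If $v$ has a big child $w$, Lemma 8(c) gives $\alpha^2x_w\ge2\tau$ for small $p$ or large $|F|$. Then $x_v\ge\tau\ge\varphi(y_v)$ by Lemma 8(a). If all children of $v$ are small, then (3), (4) and the properties of $\varphi$ give
$$\alpha^2\sum_wx_w\ge(1+\epsilon)\lambda_0^{2-2\gamma}\sum_w\varphi(y_w)\ge(1+\epsilon)\sum_w\varphi(\lambda_0^2y_w)\ge(1+\epsilon)\varphi(y_v).$$
So $x_v\ge\varphi(y_v)$ by Lemma 8(a) and (5). This completes the induction.

For every $n$, the root therefore has a guess that is within distance $l$ of $o$ with probability at least $c$, given $\sigma_\rho=o$. The unconditional probability of this event is at most $4p$ in the binary process. In the vector process the guess is uniformly distributed, so that probability is at most $|F|^{2l-m}$. We may assume that both bounds are at most $c/2$. Then for every $n$ some $\mathbf P_n^j$ is at total variation distance at least $c/2$ from $\mathbf P_n^o$. □

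**Proof of Theorem 1:** If $\lambda\,\mathrm{rel}(T)>1$, some pair $(\lambda_0,\lambda_0)$ with $\lambda_0<\lambda$ is admissible. Apply Proposition 7 with $\alpha=\mu=\lambda$. If $\lambda\,\mathrm{rel}(T)<1$, some pair $(\lambda',\lambda')$ with $\lambda<\lambda'<1$ is not admissible. By Theorem 3, no channel in $\mathcal M(\lambda,\lambda)$ is solvable. □

**Proof of Theorem 2:** In the Potts process, the indicators of one fixed symbol form the binary process with $p=1/q$ and the same $\lambda$. So the first assertion follows from Theorem 1. The second follows from Theorem 3 as above. □

**Proof of Theorem 4:** By Dirichlet's theorem there are arbitrarily large primes $|F|\equiv1\pmod m$.

(a) Take the vector process with $\lambda_0<\alpha<\lambda$ and all $\Gamma_e=\Gamma$. Its transition matrix is positive, symmetric and of the form (2). The characters are eigenfunctions. For $A\ne0$, the character indexed by $A$ has eigenvalue
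$$\alpha+(\mu-\alpha)\frac{\#\{z\in\Gamma:\langle A,\mathbf b(z)\rangle=0\}}{|\Gamma|}\in\Big[\alpha,\ \alpha+\frac{m-1}{|\Gamma|}\Big].$$
For large $|F|$ the channel lies in $\mathcal M(\mu,\lambda)$, and it is solvable by Proposition 7.

(b) Let $\omega$ generate $F^\times$. Take the channel $X\mapsto\Theta_\omega^{-1}(X+\Delta)$, where $\Delta$ is the increment with $\alpha=0$ and coset $\Gamma$. It is positive and of the form (2). The relabelled symbols $\Theta_\omega^{|v|}\sigma_v$ form the vector process in which edges leaving $L_k$ use the coset $\omega^k\Gamma$. So the channel is solvable for large $|F|$.

Any $m$ consecutive levels use distinct cosets. Along $m$ consecutive edges, therefore, either one increment is uniform, or the increments are independent uniform multiples of the vectors of a basis. In both cases their sum is uniform. Hence all rows of $\mathbf M^m$ are uniform, and $\lambda_2(\mathbf M)=0$. □

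## 3 Proof of Theorem 3

We build a profile from two measures of information. One is always subadditive and contracts by $\mu$ along an edge. The other contracts by nearly $\lambda^2$, and is nearly subadditive when it is small. The second measure and Lemma 13 adapt the discrepancy of Janson and Mossel [3]. We include the proof because we need a bound that is uniform in the degree.

Fix $\lambda<\lambda_1<\lambda'$, and put $\pi_*=\min_i\pi_i$. For $g:\mathcal A\to\mathbb R$ define
$$Q(g)=\sum_{k\ge0}\lambda_1^{-2k}\,\mathrm{Var}_\pi(\mathbf M^kg).$$
The series converges since $|\lambda_2(\mathbf M)|<\lambda_1$. Thus $Q$ is a quadratic form, unchanged by adding constants, and for some $A<\infty$
$$\mathrm{Var}_\pi\le Q\le A\,\mathrm{Var}_\pi,\qquad Q(\mathbf Mg)\le\lambda_1^2Q(g).$$

Consider data with conditional laws $(P^i)_{i\in\mathcal A}$ on a finite set. Put $P=\sum_i\pi_iP^i$ and $\ell(i)=dP^i/dP$, and define
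$$\chi=\mathbf E_PQ(\ell),\qquad I=\min_{P'}\max_i\mathrm{KL}(P^i\|P')\le\log|\mathcal A|,$$
where KL is relative entropy. For fixed $n$, let $\chi_v,I_v$ be these quantities for $D_v$ given $\sigma_v$. For a child $w$ of $v$, let $\chi'_w,I'_w$ be the quantities for $D_w$ given $\sigma_v$.

**Lemma 12** *There is $B<\infty$, independent of the data, with $I/B\le\chi\le BI$. Moreover, for $|v|<n$ and $w\in\mathrm{ch}(v)$,*
$$\chi'_w\le\lambda_1^2\chi_w,\qquad I'_w\le\mu I_w,\qquad I_v\le\sum_{u\in\mathrm{ch}(v)}I'_u.$$

**Proof:** First,

$$\mathrm{KL}(P^i\|P)\le\mathbf E_P(\ell(i)-1)^2\le\chi/\pi_*, \tag{7}$$

so $I\le\chi/\pi_*$. Let $\hat\pi_i=\pi_i\ell(i)$ be the posterior. The mixture $P$ minimizes $\sum_i\pi_i\mathrm{KL}(P^i\|\cdot)$, so Pinsker's inequality gives
$$I\ge\mathbf E_P\mathrm{KL}(\hat\pi\|\pi)\ge\tfrac12\mathbf E_P\|\hat\pi-\pi\|_1^2\ge\tfrac{\pi_*}2\mathbf E_P\mathrm{Var}_\pi(\ell)\ge\tfrac{\pi_*}{2A}\chi .$$

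Passing from $\sigma_w$ to $\sigma_v$ keeps $P$ and replaces $\ell$ by $\mathbf M\ell$. This gives the bound on $\chi'_w$.

By (2), the same passage replaces $P^i$ by $\mu\sum_j\mathbf N_{i,j}P^j+(1-\mu)P^\nu$, where $P^\nu=\sum_j\nu_jP^j$. If $P'$ is optimal for $I_w$, compare these laws with $\mu P'+(1-\mu)P^\nu$. Joint convexity of KL gives $I'_w\le\mu I_w$.

Finally, the $D_u$ are independent given $\sigma_v$, and KL is additive over products. □

**Lemma 13** *For every $\epsilon>0$ there is $\delta>0$, independent of $T$, $v$ and $n$, such that*
$$|v|<n,\quad\chi_v\le\delta\quad\Longrightarrow\quad\chi_v\le(1+\epsilon)\sum_{w\in\mathrm{ch}(v)}\chi'_w.$$

**Proof:** Put $s=\sum_w\chi'_w$. If $s=0$ then $\chi_v=0$ by Lemma 12, and if $s\ge\chi_v$ there is nothing to prove. So we may assume $0<s<\delta\le\pi_*$.

In this proof, $\mathbf E$ and $\mathbf P$ refer to the product of the marginal laws of the $D_w$. Write the likelihood vector of $D_w$ given $\sigma_v$ as $1+Y_w$. The $Y_w$ are independent, have mean zero, and satisfy $\sum_i\pi_iY_w(i)=0$. Put
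$$Z(i)=\prod_w(1+Y_w(i))=1+\sum_wY_w(i)+W(i),\qquad\bar Z=\sum_i\pi_iZ(i)=1+\sum_i\pi_iW(i).$$
The law of $D_v$ has density $\bar Z$, and its likelihood vector is $Z/\bar Z$. Hence $\chi_v=\mathbf E[Q(Z)/\bar Z]$, with $0/0=0$.

Products of the $Y_w$ over different sets of children are orthogonal. Since $a_i:=\sum_w\mathbf EY_w(i)^2\le s/\pi_*\le1$, we get
$$\mathbf EW(i)^2\le e^{a_i}-1-a_i\le s^2/\pi_*^2,\qquad\mathbf EQ(Z)=s+\mathbf EQ(W)\le s+As^2/\pi_*^2.$$
By Chebyshev's inequality, $\mathbf P[\bar Z<1-s^{1/3}]\le s^{4/3}/\pi_*^2$. On that event $Q(Z)/\bar Z\le A\max_iZ(i)\le A/\pi_*$. Therefore
$$\chi_v\le\frac{s+As^2/\pi_*^2}{1-s^{1/3}}+\frac{As^{4/3}}{\pi_*^3},$$
which is at most $(1+\epsilon)s$ if $\delta$ is small. □

**Proof of Theorem 3:** Choose $\epsilon,\gamma\in(0,1)$ so that, with $\vartheta=\lambda_1^{2-2\gamma}$,
$$(1+\epsilon)\mu\le\mu',\qquad(1+\epsilon)^2\vartheta\le\lambda'^2.$$
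Take $\delta$ from Lemma 13, and define
$$\Phi(t)=\min\Big(\frac B\epsilon\,t,\ \frac{\epsilon\delta^\gamma}B\,t^{1-\gamma}\Big),\qquad z_v=I_v+\Phi(\chi_v).$$
The function $\Phi$ is increasing, concave and subadditive, and $\Phi(\lambda_1^2t)\le\vartheta\Phi(t)$. It equals $Bt/\epsilon$ on some interval $[0,\zeta]$ with $\zeta>0$.

Let $|v|<n$. If $\chi_v>\delta$, then $\Phi(\chi_v)\le\epsilon\chi_v/B\le\epsilon I_v$. If $\chi_v\le\delta$, then $\Phi(\chi_v)\le(1+\epsilon)\sum_w\Phi(\chi'_w)$ by Lemma 13. In either case Lemma 12 gives

$$z_v\le\sum_{w\in\mathrm{ch}(v)}(1+\epsilon)\big(I'_w+\vartheta\Phi(\chi_w)\big). \tag{8}$$

Each summand is at most $\mu'z_w$, because $I'_w\le\mu I_w$ and $\lambda'^2\le\mu'$. If $z_w<\Phi(\zeta)$, then $\chi_w<\zeta$, and so
$$I'_w\le B\lambda_1^2\chi_w\le\epsilon\vartheta\Phi(\chi_w).$$
In that case the summand is at most $(1+\epsilon)^2\vartheta\Phi(\chi_w)\le\lambda'^2z_w$.

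By Lemma 12, some constant $C$ independent of $n$ bounds $\Phi(\zeta)$ and all the $z_v$. Thus $y^{(n)}=z/C$ satisfies (3) at all vertices of depth less than $n$, with parameters $(\mu',\lambda')$ and cutoff $\eta=\Phi(\zeta)/C$.

Let $y$ be a pointwise limit of $y^{(n)}$ along a subsequence. The sums in (3) are finite and $f$ is upper semicontinuous, so $y$ satisfies (3) everywhere. By (7) and Cauchy–Schwarz, solvability keeps $\chi_\rho$ bounded away from zero. Hence $y_\rho>0$, and $y$ is a $(\mu',\lambda')$-profile. □

## 4 An equivalent definition of the relay number

Let $K\ge1$. A nonempty set $\mathcal R\subset V$ is a **$(\lambda,K)$-relay set** if from each $v\in\mathcal R$ there is a random path, directed away from the root, with the following properties.

- It makes at least one step, and either continues forever or ends in $\mathcal R$.
- It visits each vertex at distance $k\ge1$ from $v$ with probability at most $\min(\lambda^k,K\lambda^{2k})$.

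In other words, each relay sends a unit flow to later relays or to infinity. The flow obeys the percolation constraint at short range and the Kesten–Stigum constraint at long range.

**Proposition 14** *The relay number is the supremum of $1/\lambda$ over those $\lambda\in(0,1]$ for which $T$ has a $(\lambda,K)$-relay set with some $K<\infty$.*

**Proof:** When $\lambda=1$, an infinite ray supplies both a profile and a relay set. So fix $\lambda<\lambda'<\lambda''\le1$.

*From a $(\lambda,K)$-relay set to a $(\lambda',\lambda')$-profile.* Let $\theta^v(u)$ be the probability that the path from $v\in\mathcal R$ visits $u$. Choose $k_0$ with $K\lambda^{2k}\le\lambda'^{2k}$ for $k\ge k_0$, and put $\eta=\lambda'^{2k_0}$. For $u\in T_v$ at distance $k$ from $v$, set
$$y^v_u=\begin{cases}\theta^v(u)\lambda'^{-k},&\theta^v(u)\ge\eta,\\ \theta^v(u)\lambda'^{-2k},&\theta^v(u)<\eta,\end{cases}$$
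and set $y^v=0$ outside $T_v$. Then $0\le y^v\le1$ and $y^v_v=1$.

Let $w$ be a child of $u$. We always have $f(y^v_w)\ge\theta^v(w)\lambda'^{-k}$, and we have $f(y^v_w)\ge\theta^v(w)\lambda'^{-2k}$ if $\theta^v(u)<\eta$. So $y^v$ satisfies (3) wherever the flow is conserved, in particular at $v$ and outside $\mathcal R$.

The function $y=\max_{v\in\mathcal R}y^v$ then satisfies (3) outside $\mathcal R$. It also does so at each $u\in\mathcal R$, because there $y_u=1=y^u_u$.

*From a $(\lambda,\lambda)$-profile to a $(\lambda'',K)$-relay set.* Let $y$ be the profile, and lower $\eta$ so that some vertex is big. Put $a_w=\lambda'$ for big $w$ and $a_w=\lambda'^2$ for small $w$. Then $a_wy_w\ge(\lambda'/\lambda)f(y_w)$.

Let $z$ be the pointwise supremum of all functions $V\to[0,1]$ satisfying $z_v\le\sum_{w\in\mathrm{ch}(v)}a_wz_w$. Then $z\ge y$, and maximality gives $z_v=\min(1,\sum_wa_wz_w)$. Put $\mathcal R=\{v:z_v=1\}$.

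Consider the walk $(u_k)$ on $\{z>0\}$ that moves from $v$ to a child $w$ with probability proportional to $a_wz_w$. This probability is at most $a_wz_w/z_v$, with equality when $v\notin\mathcal R$. Hence $(\lambda/\lambda')^ky_{u_k}/z_{u_k}$, stopped on reaching $\mathcal R$, is a submartingale.

Choose $k_1$ with $(\lambda/\lambda')^{k_1}\le\eta/2$. We have $y/z\le1$, and $y/z\ge\eta$ at big vertices. So the walk from any big vertex reaches $\mathcal R$ within $k_1$ steps with probability at least $\eta/2$. In particular $\mathcal R\ne\emptyset$.

Start the walk at $v\in\mathcal R$ and end it at its next visit to $\mathcal R$. By the Markov property, the number of big vertices it enters has a geometric tail, uniformly in $v$. Choose $j$ such that this number is at most $j$ with probability at least $\lambda'/\lambda''$, and condition on that event. A vertex at distance $k\ge1$ is now visited with probability at most
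$$\frac{\lambda''}{\lambda'}\min(\lambda'^k,\lambda'^{2k-j})\le\min(\lambda''^k,\lambda'^{-j}\lambda''^{2k}).$$
Thus $\mathcal R$ is a $(\lambda'',\lambda'^{-j})$-relay set. □

## 5 Computing the relay number

Following [8], an *$l$-diluted $b$-regular subtree* is a subtree containing $\rho$ in which, for each $i\ge0$, every vertex of depth $il$ has exactly $b$ descendants of depth $(i+1)l$.

**Lemma 15** *If $T$ has such a subtree, $0<\lambda\le1$ and $\lambda^lb\ge1$, then $(\lambda,\lambda)$ is admissible.*

**Proof:** Let $u$ be a vertex of the subtree at depth $il+j$, where $0\le j<l$. Let $n_u$ count its descendants in the subtree at depth $(i+1)l$. Put $y_u=\lambda^{l-j}n_u/b$, and put $y=0$ off the subtree. All nonzero values lie in $[\lambda^l/b,1]$, and $y_u\le\lambda\sum_{w\in\mathrm{ch}(u)}y_w$. Take $\eta=\lambda^l/b$. □

**Lemma 16** *Suppose that every vertex of $L_n$ has $d_n$ children, and that $\lambda^{2n}|L_n|\to0$. Suppose also that there is $C\ge1$ such that, for every $\delta>0$, infinitely many $n$ satisfy*

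$$\max_{j\le n}\lambda^{2(n-j)}\frac{|L_n|}{|L_j|}\le C\qquad\text{and}\qquad\inf_{k\ge0}\lambda^k\frac{|L_{n+k}|}{|L_n|}\le\delta. \tag{9}$$

*Then $(\lambda,\lambda)$ is not admissible.*

**Proof:** Let $y:V\to[0,1]$ satisfy (3) with cutoff $\eta$. Put $Y_j=\max_{v\in L_j}y_v$, so that $Y_j\le d_jf(Y_{j+1})$. Take $\delta<\eta/C$ and an $n$ satisfying (9).

Since $f(t)\le\lambda t$, the second condition gives $Y_n\le\delta$. The first condition and downward induction then give
$$Y_j\le\delta\,\lambda^{2(n-j)}|L_n|/|L_j|<\eta\qquad(j\le n).$$
Letting $n\to\infty$ shows that $y\equiv0$. □

**Proof of Proposition 6:** (a) A nonzero flow with $\theta(v)\le\lambda^{2|v|}$ gives the $(\lambda,\lambda)$-profile $\theta(v)\lambda^{-2|v|}$. Conversely, take a $(\lambda,\lambda)$-profile, normalized as in Section 2 so that the root is big. The random ray in the proof of Lemma 11, started at $\rho$, gives a unit flow with $\theta(v)\le\lambda^{|v|}/\eta$.

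In the remaining parts we use two facts from [7]. A Galton–Watson tree has $\mathrm{br}(T)=\bar d$ almost surely on survival. If the number of children depends only on the level, then $\mathrm{br}(T)=\liminf|L_n|^{1/n}$.

(b) The upper bounds follow from (a). Lemma 15 with $l=1$ gives the lower bound for the $d$-ary tree. For Galton–Watson trees we adapt the argument of [8, Lemma 6].

Fix $1/\bar d<\lambda<1$. Truncate the offspring distribution so that it is bounded and its mean $d'$ still exceeds $1/\lambda$. If $Z_l$ are the resulting generation sizes, then $Z_l/d'^l$ has a positive limit with some probability $2a>0$. So for large $l$ and $b=\lceil\lambda^{-l}\rceil$,
$$\mathbf P[\mathrm{Bin}(Z_l,a)\ge b]\ge a.$$
By induction on $i$, the first $il$ levels of an $l$-diluted $b$-regular subtree exist with probability at least $a$. By compactness and Lemma 15, $(\lambda,\lambda)$ is admissible with probability at least $a$.

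Let $s<1$ be the probability that it is not admissible for the original tree. If $T$ has no profile, neither has the subtree of any child of the root. So $s\le\mathbf E\,s^{|L_1|}$, which forces $s$ to be at most the extinction probability. Finite trees have no profile, so $(\lambda,\lambda)$ is admissible almost surely on survival.

(c) The law of large numbers gives $\mathrm{br}(T)=g$. Part (a) and Lemma 15 give $\mathrm{rel}(T)\ge\max(d_*,\sqrt g)$.

Now let $\lambda d_*<1$ and $\lambda^2g<1$. Then $\lambda^{2n}|L_n|\to0$ almost surely. Extend $(d_n)$ to a two-sided i.i.d. sequence. By the law of large numbers, for some $C\ge1$ the event
$$\sup_{j\le0}\ \prod_{i=j}^{-1}(\lambda^2d_i)\le C$$
has positive probability. For each $k$ it is independent of the event $d_0=\dots=d_{k-1}=d_*$. By the ergodic theorem, infinitely many forward shifts of their intersection occur almost surely. These give (9) with $\delta=(\lambda d_*)^k$. Since $k$ is arbitrary, Lemma 16 applies.

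(d) Fix an integer $\Delta\ge b$. Put $r_i=r$ if $j^3\le i<j^3+j$ for some integer $j\ge1$, and $r_i=b$ otherwise. Let $G_n=\prod_{i<n}r_i$, and choose $d_n\in\{1,\Delta\}$ so that
$$|L_n|=\Delta^{\lfloor\log_\Delta G_n\rfloor}\in(G_n/\Delta,\,G_n].$$
The intervals $[j^3,j^3+j)$ have density zero, so $\mathrm{br}(T)=b$. Every vertex has at least $r^l/\Delta$ descendants $l$ levels below it, so Lemma 15 gives $\mathrm{rel}(T)\ge r$.

If $\lambda<1/r$, then $\lambda^2b<1$. Hence $\lambda^{2n}|L_n|\to0$, and the first condition in (9) holds for all $n$ with $C=\Delta$. At $n=j^3$ and $k=j$, the quantity in the second condition is at most $\Delta(\lambda r)^j$, which tends to zero. Lemma 16 gives $\mathrm{rel}(T)\le r$. □
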